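# A Short Stability Proof for Combined Adaptive Control with a Gram–Schmidt Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patel and Maity (2025) designed a combined model reference adaptive controller for single-input plants with matched, linearly parameterized uncertainty and a control effectiveness of known sign. Their theorem gives uniform stability and, once finite excitation (FE) has filled the controller's memory, exponential stability at a rate independent of the excitation level. This note obtains all of its conclusions from one differential inequality that holds on the whole time axis. The overshoot constant is unchanged, and the rate is at least as large. The passage from FE to a full memory is proved directly, for sufficiently small storage thresholds and sampling step. An example shows that a restriction on the thresholds is necessary for that passage.

## 1. Introduction

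Gradient adaptation keeps the errors of a model reference adaptive system bounded, but parameter convergence generally requires persistent excitation (Narendra and Annaswamy, 1989). Combined adaptation adds information from a plant identifier to the gradient law (Duarte and Narendra, 1989). When past data are stored, excitation on one finite interval can suffice (Chowdhary et al., 2013).

Such data can determine the plant exactly. The orthogonalized projection algorithm does this in discrete time (Goodwin and Sin, 1984), and Adetola and Guay (2008) do it in continuous time. Basu Roy et al. (2016) and Yayla and Kutay (2016) feed parameters computed from stored data into the adaptation law. Patel and Maity (2025) compute them by the modified Gram–Schmidt (MGS) process and obtain a convergence rate that does not involve the excitation level.

The stability proofs for these designs commonly run in phases: a bound during data collection, a decay estimate afterwards, and a step joining the two (Parikh et al., 2015; Basu Roy et al., 2016). The proof of Patel and Maity, which is the only proof of their theorem known to us, has this form. It treats the first phase by a separate proposition on the gradient law, based on a Lyapunov stability theorem. For the second phase it cites a lemma on filtered signals, extracts three parameter blocks, derives three error identities, and differentiates the Lyapunov function again.

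We keep their controller and their Lyapunov function, whose cross-term cancellation goes back to Parks (1966). The argument is shortened in three ways.

1. The three error identities become one matrix identity, which is the matching condition multiplied by the controller's switch $\eta\in\{0,1\}$. In this form it holds at all times.
2. The switch is kept in the decay rate. All three conclusions then follow by integrating $\dot V\le-2\kappa\eta V$ once. The preliminary proposition, the stability theorem and the joining of phases are not needed.
3. A vector orthogonal to an incomplete memory replaces the cited filtering lemma. This argument also accounts for the storage thresholds.

The last point concerns the meaning of the hypothesis. The original proof treats "FE holds by time $t_q$" and "the memory is full at $t_q$" as the same condition. We prove the theorem under the second condition for all thresholds, and under the first for sufficiently small thresholds and sampling step. Under the first condition with arbitrary thresholds, exponential convergence can fail.

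Section 2 fixes the definitions and Section 3 states the problem. Section 4 contains the proofs, Section 5 gives two examples, and Section 6 concludes.

## 2. Preliminaries

The Euclidean norm is $\|\cdot\|$. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$, and $\succeq$ is the semidefinite order. The values of a piecewise continuous signal at its jumps do not affect any trajectory and are disregarded.

**Definition 1.** A piecewise continuous signal $\varphi(t)\in\mathbb R^q$ is *finitely exciting* on $[t_0,t_q]$ if its values on this interval span $\mathbb R^q$. Equivalently, $c^T\varphi\equiv0$ on the interval only for $c=0$.

This says that some matrix of $q$ samples is invertible. A bound on the norm of its inverse is the *excitation level* of Patel and Maity.

## 3. Problem Formulation

The plant and the reference model are

$$
\dot x=Ax+bk_p\big(u+\theta^T\phi(x)\big),\qquad \dot x_r=A_rx_r+b_rr, \tag{1}
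$$

with $x,x_r\in\mathbb R^n$, $u,r\in\mathbb R$ and $\theta\in\mathbb R^p$. The constants $A$, $k_p$ and $\theta$ are unknown. The signal $r$ is bounded and piecewise continuous. The matrix $A_r$ is Hurwitz, and $P,Q$ are symmetric positive definite with $A_r^TP+PA_r=-Q$.

**Assumption 1.** The vector $b$, the sign $k_p'$ of $k_p$ and the locally Lipschitz map $\phi$ are known, and $bk_p\neq0$.

**Assumption 2.** There are ideal gains $k_x,k_r$ with $A+bk_pk_x^T=A_r$ and $bk_pk_r=b_r$.

This is the setting of Patel and Maity, with the usual regularity of $\phi$ made explicit. Their controllability assumption is needed only to ensure $bk_p\ne0$.

Put $q=n+1+p$ and

$$
\psi=\begin{bmatrix}k_x\\ k_r\\ \theta\end{bmatrix},\qquad
\omega=\begin{bmatrix}x\\ r\\ -\phi(x)\end{bmatrix},\qquad
\varphi=\begin{bmatrix}x\\ u\\ \phi(x)\end{bmatrix},\qquad
W^T=\begin{bmatrix}A& bk_p& bk_p\theta^T\end{bmatrix}.
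$$

The plant is then $\dot x=W^T\varphi$, and the matching condition of Assumption 2 reads

$$
\begin{bmatrix}A_r-A& b_r& bk_p\theta^T\end{bmatrix}=bk_p\psi^T. \tag{2}
$$

The control is $u=\hat\psi^T\omega$, where $\hat\psi$ estimates $\psi$. Let $e=x-x_r$ and $\tilde\psi=\hat\psi-\psi$. Multiplying (2) by $\omega$ and using (1) gives

$$
\dot e=A_re+bk_p\tilde\psi^T\omega. \tag{3}
$$

The objective is exponential decay of the combined error $\chi=[\,e^T\ \ \tilde\psi^T]^T$.

## 4. Main Results

The filters, storage rule and adaptation law below are those of Patel and Maity, in stacked notation. The lemmas refer to the interval of existence of the solution, which Theorem 1 shows to be $[t_0,\infty)$.

### 4.1 Extraction of System Parameters

Fix $f>0$. Starting from $x_f(t_0)=0$ and $\varphi_f(t_0)=0$, let

$$
\dot x_f=f(x-x_f),\qquad \dot\varphi_f=f(\varphi-\varphi_f),\qquad
y_f=f\big(x-x_f-\exp(-f(t-t_0))\,x(t_0)\big). \tag{4}
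$$

The memory is a list of pairs $(v_j,y_j)\in\mathbb R^q\times\mathbb R^n$. It is initially empty, and it is *full* when it has $q$ pairs. Fix thresholds $\epsilon_1,\epsilon_2>0$ and a sampling step $h$.

**Algorithm 1.** At the instants $t_0,t_0+h,t_0+2h,\dots$, while the memory is not full:

1. Set $(v,y)=(\varphi_f,y_f)$.
2. For each stored pair in order, replace $(v,y)$ by $(v,y)-(v_j^Tv)(v_j,y_j)$.
3. If $\|\varphi_f\|>\epsilon_1$ and $\|v\|>\epsilon_2\|\varphi_f\|$, append $(v,y)/\|v\|$ to the memory.

We also allow $h=0$, meaning that every instant is tested. In that case the inequalities in step 3 are taken non-strict, so that acceptance has a first instant. The proofs cover both cases.

Let $\Phi_b\in\mathbb R^{q\times q}$ and $Y_b\in\mathbb R^{n\times q}$ have columns $v_j$ and $y_j$, with unfilled columns equal to zero. Define

$$
Y_m=Y_b\Phi_b^T,\qquad \eta=\det(\Phi_b\Phi_b^T).
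$$

**Lemma 1.** *The switch $\eta$ is $0$ until the memory is full and $1$ from then on. At all times, $\eta Y_m=\eta W^T$.*

*Proof.* By (4), $\dot y_f=f(\dot x-y_f)$ and $y_f(t_0)=0$. The signal $W^T\varphi_f$ solves the same initial value problem, so $y_f=W^T\varphi_f$. Algorithm 1 only forms linear combinations of such pairs, hence $Y_b=W^T\Phi_b$.

The stored $v_j$ are orthonormal by induction, since the $j$th subtraction makes $v$ orthogonal to $v_j$ and keeps it orthogonal to $v_1,\dots,v_{j-1}$. Thus either $\Phi_b$ has a zero column and $\eta=0$, or the memory is full, $\Phi_b\Phi_b^T=I$, $\eta=1$ and $Y_m=W^T$. ∎

The next lemma serves only to express the condition of a full memory in terms of $\varphi$.

**Lemma 2.** *Fix $t_q>t_0$ and all closed-loop data other than $\epsilon_1,\epsilon_2,h$, including $r$ and the initial state. There is $\epsilon^*>0$ such that, whenever $\epsilon_1,\epsilon_2,h<\epsilon^*$, FE of $\varphi$ on $[t_0,t_q]$ implies that the memory is full at $t_q$.*

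*Proof.* Suppose the implication fails for some triple $(\epsilon_1,\epsilon_2,h)$, as otherwise any $\epsilon^*$ works. Then $\eta=0$ on $J=[t_0,t_q]$. The memory acts on the loop only through a term multiplied by $\eta$ (see (5) below), so $\varphi_f|_J$ is the same for every failing triple. Let $M$ bound $\|\varphi_f\|$ and $\|\dot\varphi_f\|$ on $J$, and put

$$
\sigma=\min_{\|c\|=1}\ \max_{t\in J}|c^T\varphi_f(t)|.
$$

Since $\varphi=\varphi_f+\dot\varphi_f/f$, a vector annihilating $\varphi_f$ on $J$ also annihilates $\varphi$. Hence FE gives $\sigma>0$.

Choose a unit vector $c$ orthogonal to all $v_j$ stored by time $t_q$. Step 2 leaves $c^Tv$ unchanged, so $c^T\varphi_f=c^Tv$ at each test instant in $J$. This number is zero for an accepted sample, and its modulus is at most $\epsilon_1$ or $\epsilon_2M$ for a rejected one. Every point of $J$ is within $h$ of a test instant in $J$, so

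$$
\sigma\le\epsilon_1+M(\epsilon_2+h).
$$

Therefore $\epsilon^*=\sigma/(1+2M)$ excludes every failing triple. ∎

### 4.2 Combined Adaptive Control

Partition $Y_m=[\,Y_x\ \ y_u\ \ Y_\phi\,]$ into blocks of $n$, $1$ and $p$ columns. The adaptation law is

$$
\dot{\hat\psi}=k_p'\big(-\omega e^TP+\eta E^T\big)b,\qquad
E=\begin{bmatrix}A_r-Y_x& b_r& Y_\phi\end{bmatrix}-y_u\hat\psi^T. \tag{5}
$$

The three blocks of $E$ are the errors $E_1,E_2,E_3$ of Patel and Maity. Define

$$
\kappa=\min\left\{\frac{\lambda_{\min}(Q)}{2\lambda_{\max}(P)},\ |k_p|\,\|b\|^2\right\},\qquad
\alpha=\sqrt{\frac{\max\{\lambda_{\max}(P),|k_p|\}}{\min\{\lambda_{\min}(P),|k_p|\}}}.
$$

These positive constants depend only on $P,Q,b,k_p$. In particular, they are independent of the excitation level.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and apply $u=\hat\psi^T\omega$ with the law (5) to the plant (1). For all initial values of $x,x_r,\hat\psi$ and all choices of $f,\epsilon_1,\epsilon_2,h$, the solution exists on $[t_0,\infty)$ and*

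$$
\|\chi(t)\|\le\alpha\exp\Big(-\kappa\int_s^t\eta(\tau)\,d\tau\Big)\|\chi(s)\|,\qquad t\ge s\ge t_0. \tag{6}
$$

*Consequently:*

1. *The origin $\chi=0$ is uniformly stable on $[t_0,\infty)$.*
2. *If the memory is full at $t_q$, the origin is exponentially stable on $[t_q,\infty)$ with rate $\kappa$.*
3. *If the memory is full at $t_q$, then $\|\chi(t)\|\le\alpha\exp(-\kappa(t-t_q))\|\chi(t_0)\|$ for all $t\ge t_q$.*

*In particular, statements 2 and 3 hold if $\varphi$ is FE on $[t_0,t_q]$ and $\epsilon_1,\epsilon_2,h$ are below the constant $\epsilon^*$ of Lemma 2.*

*Proof.* Lemma 1 and (2) give $\eta E=-\eta\,bk_p\tilde\psi^T$ at all times. Thus (5) becomes

$$
|k_p|\dot{\tilde\psi}=-k_p\,\omega\,e^TPb-\eta k_p^2\|b\|^2\tilde\psi. \tag{7}
$$

Let $V=e^TPe+|k_p|\|\tilde\psi\|^2$. Along any solution of (3) and (7), the cross terms $\pm2k_p(e^TPb)(\tilde\psi^T\omega)$ cancel, and

$$
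\dot V=-e^TQe-2\eta k_p^2\|b\|^2\|\tilde\psi\|^2\le-2\kappa\eta V. \tag{8}
$$

The inequality uses $Q\succeq2\kappa P$, $|k_p|\|b\|^2\ge\kappa$ and $0\le\eta\le1$. Hence the continuous, piecewise $C^1$ function $V(t)\exp(2\kappa\int_{t_0}^t\eta)$ is nonincreasing. This gives (6), because $\alpha^2$ is the condition number of $\operatorname{diag}(P,|k_p|I)$, the matrix of $V$.

Since $x_r$ is bounded, (6) bounds $x$ and $\hat\psi$, and therefore $\varphi$ and the filter states. The memory changes at most $q$ times, so the solution continues for all time.

The three statements are instances of (6). Statement 1 uses $\eta\ge0$. Statement 2 uses $\int_s^t\eta=t-s$ for $s\ge t_q$. Statement 3 uses $\int_{t_0}^t\eta\ge t-t_q$. The last assertion follows from Lemma 2. ∎

**Remark 1.** Patel and Maity obtain the same $\alpha$ and the rate

$$
\kappa_0=\frac{\min\{\lambda_{\min}(Q),\,2k_p^2\|b\|^2\}}{2\max\{\lambda_{\max}(P),\,|k_p|\}}.
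$$

This is at most each of the two numbers defining $\kappa$. Hence $\kappa\ge\kappa_0$, and Theorem 1 implies their estimate.

**Remark 2.** If coarse thresholds delay completion of the memory to a time $t'>t_q$, then (6) still gives statements 2 and 3, with $\alpha$ replaced by $\alpha\exp(\kappa(t'-t_q))$. The only remaining case is a memory that never fills, in which (5) is the ordinary gradient law.

**Remark 3.** The equality in (8) is the standard dissipation identity for adaptation with stored data. See, for example, Patil (2026, eq. (27)), where a stored Gramian supplies the parameter damping. Here that matrix is a fixed multiple of $\eta I$, so the usual Grönwall integrating factor covers the entire trajectory.

## 5. Examples

**The rate.** The example of Patel and Maity has

$$
A_r=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\quad b=\begin{bmatrix}0\\1\end{bmatrix},\quad k_p=2,\quad Q=I,\quad P=\frac12\begin{bmatrix}3&1\\1&1\end{bmatrix}.
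$$

Here $\lambda_{\max}(P)=1+1/\sqrt2$, so $\kappa=1-1/\sqrt2\approx0.293$, while $\kappa_0=0.25$.

**The thresholds.** For any given $\epsilon_1>0$, FE alone does not force convergence. Take

$$
n=p=1,\quad A=A_r=-1,\quad b=b_r=k_p=P=1,\quad Q=2,\quad \theta=0,\quad \phi(x)=x^2.
$$

Then $\psi=[0\ \ 1\ \ 0]^T$ and $\alpha=1$. Fix $0<\delta<\min\{1/2,\epsilon_1/4\}$. Start at $t_0=0$ with $x=x_r=0$ and $\tilde\psi=[0\ \ \delta\ \ 0]^T$. Let $r=\delta$ on $[0,1)$ and $r=0$ afterwards.

By (6), $\|\chi\|\le\delta$ at all times. Since $|x_r|\le\delta$, we obtain in turn

$$
|x|\le2\delta,\qquad \|\omega\|\le3\delta,\qquad |u|=|r+\tilde\psi^T\omega|\le\tfrac52\delta,\qquad \|\varphi\|\le4\delta.
$$

Thus $\|\varphi_f\|\le4\delta<\epsilon_1$, no sample is stored, and $\eta\equiv0$. The second component of (7) is $\dot{\tilde k}_r=-re$. Hence $\tilde k_r(t)\ge\delta-\delta^2>0$ for all $t$, and $\chi$ does not tend to zero.

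Nevertheless, $\varphi$ is FE on $[0,2]$. Suppose $c_1x+c_2u+c_3x^2\equiv0$ there. At $t=1$ the state is continuous, while $u$ jumps by $-\delta(1+\tilde k_r(1))\ne0$, so $c_2=0$. Since $\dot x(0)=\delta(1+\delta)\ne0$, the state takes an interval of values, which forces $c_1=c_3=0$.

## 6. Conclusion

The stability theorem of Patel and Maity follows from the identity $\eta Y_m=\eta W^T$ and one integration of $\dot V\le-2\kappa\eta V$. Uniform stability needs no excitation. Excitation and the storage thresholds determine whether and when the memory fills, and the guaranteed rate from then on depends on neither.
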